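\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\cl}{cl}
\newcommand{\MI}{\textup{[\textbf{MI}]}}
\newcommand{\I}{\mathcal{I}}

\title{On interdiction problems with an arbitrary matroid for the leader: cyclic flats and a complexity classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a zero-sum game in which a \textit{leader} blocks an independent set of one matroid, and a \textit{follower} then collects a maximum weight unblocked independent set of another. Ketkov and Prokopyev solved this problem in polynomial time, for every leader's matroid, when the follower has a partition matroid with a fixed number of groups. We ask which followers admit such a guarantee. For unit weights, we answer this question for each individual follower: up to a polynomial factor, the number of independence tests needed in the leader's matroid equals the number of \textit{cyclic flats} of the follower's matroid. The classical lower bound for matroid parity corresponds to one particular follower. For arbitrary weights, we prove that a minor-closed class of followers is tractable if and only if its members have polynomially many cyclic flats and the class omits some \textit{nested} matroid. The proof rests on a structural result: a long chain of cyclic flats forces, as a minor, either a large direct sum of parallel pairs or any prescribed nested matroid.
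\end{abstract}

\section{Introduction}
\subsection{Motivation and background}

An interdiction problem describes a leader who removes resources in order to reduce the profit of an optimizing follower. In the model of Ketkov and Prokopyev \cite{KP}, the two players have matroids $X$ and $Y$ on a common weighted ground set $N$ with $n$ elements. The leader blocks an independent set of $X$. The follower responds with a maximum weight independent set of $Y$ that avoids the blocked elements.

The problem is $NP$-hard already for two partition matroids \cite[Theorem~1]{KP}. However, if $Y$ is a partition matroid with $k_f$ groups, then it can be solved for an \textit{arbitrary} matroid $X$ with $O(n^{k_f+1})$ independence tests \cite[Corollary~1]{KP}. In this result, tractability is a property of the follower alone. This leads to the question that we address.
\begin{quote}
\textit{Which followers can be interdicted efficiently, whatever the leader's matroid is?}
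\end{quote}
Accordingly, we regard the follower as known, and we count the independence tests in $X$ that are needed to find an optimal blocking decision. A class of followers is \textit{tractable} if this number is bounded by a polynomial in $n$.

The answer involves the following notions; see \cite{BdM,Oxley}. A set is \textit{cyclic} if it is a (possibly empty) union of circuits, and a \textit{cyclic flat} is a cyclic set that is also closed. Let $z(Y)$ be the number of cyclic flats of $Y$. Let the \textit{height} $h(Y)$ be the largest $h$ for which there are cyclic flats $Z_0\subsetneq Z_1\subsetneq\dots\subsetneq Z_h$. For example, consider a partition matroid in which each capacity is positive and smaller than the size of its group. Its cyclic flats are the unions of groups, so that $z=2^{k_f}$ and $h=k_f$.

Two families of followers play a special role. The first consists of the matroids $kU_{1,2}$, that is, partition matroids with $k$ groups of size two and capacity one. The second consists of the \textit{nested} matroids, whose cyclic flats form a chain. Nested matroids are described by capacity constraints on an increasing sequence of groups, and they include the uniform matroids.

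\subsection{Related literature}

\textbf{Matroid interdiction.} Most of the literature gives the leader one cardinality or knapsack constraint. This line of work includes hardness results for spanning trees \cite{FS} and rank reduction \cite{JV}, pseudoapproximations \cite{CZ}, and exact branch-and-bound methods \cite{WF}. Matroid constraints for both players appear in \cite{KP} and, for a randomized coverage game, in \cite{WW}. To our knowledge, Corollary~1 of \cite{KP} is the most general exact result for an arbitrary leader's matroid in the present model. Its extension to laminar matroids with a fixed number of constraints is left open there.

\textbf{Lower bounds for matroid oracles.} Lov\'asz \cite{Lovasz} and Jensen and Korte \cite{JK} proved that matroid parity needs exponentially many independence tests. Their argument hides one basis among many circuit-hyperplanes of a paving matroid. Doron-Arad et al.\ \cite{DKS} use related paving matroids for problems with a linear constraint, and they also transfer such bounds to explicitly encoded matroids. We use the same hiding idea. The additional difficulty is that our objective function comes from an arbitrary prescribed follower. The ambient matroid must therefore exclude all solutions that compete with the hidden one, and it is in general not paving.

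\textbf{Cyclic flats and unavoidable minors.} Bonin and de Mier \cite{BdM} study the lattice of cyclic flats and nested matroids. They also record the formula, used earlier by Sims, that expresses the rank function through cyclic flats. The closest structural result is due to Geelen and Nelson \cite[Lemma~3.4]{GN}: a large matroid formed by an ``upper-triangular'' pair of bases has either $kU_{1,2}$ or the uniform matroid $U_{k,2k}$ as a minor. The towers of Section~\ref{sec:weights} extend their triangular pairs. A uniform minor does not suffice for our purposes, because uniform followers are easy to interdict. We show that any prescribed nested matroid can be obtained in its place.

\subsection{Our approach and contributions}

We establish the following results, which are summarized in Table~\ref{tab:results}.
\begin{itemize}
\item For \textit{every} follower $Y$ with unit weights, the number of tests needed lies between $z(Y)/n^2-2$ and $n\,z(Y)$ (Theorem~\ref{thm:tight}). The upper bound is deterministic. The lower bound is unconditional and holds for randomized algorithms with rank queries.
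\item For general weights, it suffices to run the greedy algorithm once for each chain of cyclic flats (Theorem~\ref{thm:alg}). This extends the duality-based approach of \cite{KP} to all followers and settles the follower's side of their laminar question (Corollary~\ref{cor:laminar}).
\item Weights create a second source of hardness, namely, large height (Theorem~\ref{thm:height}). In particular, nested followers are tractable with unit weights, but they are $NP$-hard to interdict with general weights, even for a leader with a partition matroid (Corollary~\ref{cor:nested}).
\item Large height forces $kU_{1,2}$ or any prescribed nested matroid as a minor (Theorem~\ref{thm:minor}). This yields a complete classification of the minor-closed classes of followers (Theorem~\ref{thm:class}).
\end{itemize}

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{p{3.1cm}|p{3.8cm}|p{5cm}|l}
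Weights & Class of followers & Tractable if and only if & Reference\\\hline
unit, or a fixed number of distinct values & arbitrary & $z$ is polynomially bounded & Section~\ref{sec:lower}\\
arbitrary & minor-closed & $z$ is polynomially bounded and some nested matroid is omitted & Theorem~\ref{thm:class}\\
unit or arbitrary & minor-closed, omitting a uniform matroid & some $kU_{1,2}$ is omitted & Corollary~\ref{cor:uniform}
\end{tabular}
\caption{Followers that can be interdicted efficiently for every leader's matroid.}
\label{tab:results}
\end{table}

In all tractable cases of Table~\ref{tab:results}, the running time is polynomial as well, provided that the cyclic flats of $Y$ and their ranks are listed. This list depends neither on the leader nor on the weights.

Section~\ref{sec:general} contains the algorithm and the matching lower bound. Section~\ref{sec:weights} treats arbitrary weights, and Section~\ref{sec:conclusion} concludes.

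\textbf{Notation.} We write $\I_M$ for the collection of independent sets of a matroid $M$, and $M^*$, $M|S$ and $M/S$ for its dual, restriction and contraction. Unless another matroid is specified, $r$ and $\cl$ denote rank and closure in $Y$. We abbreviate $S\cup\{e\}$ and $S\setminus\{e\}$ as $S+e$ and $S-e$, and we put $w(S)=\sum_{e\in S}w_e$. Classes of matroids are closed under isomorphism.

\section{General case: formulation and matching bounds}\label{sec:general}
\subsection{Problem formulation}

For a nonzero weight vector $\boldsymbol\beta\in\mathbb R_+^N$, the follower's profit from a set $S$ of unblocked elements is
\[
g(S):=\max\{\beta(J):\ J\subseteq S,\ J\in\I_Y\}.
\]
The matroid interdiction problem is
\[
\MI:\qquad \min_{I\in\I_X}\ g(N\setminus I).
\]

Let $b_1>\dots>b_d$ be the distinct positive weights, and let $b_{d+1}:=0$. Define
\[
\Delta_t:=b_t-b_{t+1},\qquad E_t:=\{e\in N:\beta_e=b_t\},\qquad N_t:=E_1\cup\dots\cup E_t .
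\]
The greedy algorithm \cite{Edmonds71} selects a basis of $S\cap N_t$ for every $t$. Hence,
\begin{equation}\label{eq:levels}
g(S)=\sum_{t=1}^d\Delta_t\, r(S\cap N_t).
\end{equation}
In particular, $g$ is non-decreasing and submodular.

Let $Q(Y,\boldsymbol\beta)$ be the least $q$ for which some randomized algorithm, knowing $Y$ and $\boldsymbol\beta$, has the following property. For every matroid $X$ on $N$, it makes at most $q$ rank queries to $X$ and returns an optimal solution of \MI\ with probability at least $2/3$. We put
\[
Q_1(Y):=Q(Y,\mathbf 1)\qquad\text{and}\qquad Q_w(Y):=\max_{\boldsymbol\beta}Q(Y,\boldsymbol\beta).
\]
All our upper bounds are attained by deterministic algorithms that use only independence tests. Thus, the results are the same with or without randomization, and for either type of query.

\subsection{Duality-based algorithm}

Let $\mathcal C_d(Y)$ be the set of sequences $\mathbf Z=(Z_1,\dots,Z_d)$ of cyclic flats with $Z_1\subseteq\dots\subseteq Z_d$, and let $c_d(Y):=|\mathcal C_d(Y)|$. Repetitions are allowed, and $c_1(Y)=z(Y)$. In Algorithm~\ref{alg}, these sequences take the place of the dual variables of the capacity constraints in \cite{KP}.

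\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Input:} the cyclic flats of $Y$ with their ranks, $\boldsymbol\beta$, and an independence test for $X$.\;
\For{$\mathbf Z\in\mathcal C_d(Y)$}{
$w_e\longleftarrow\sum_{t:\,e\in N_t\setminus Z_t}\Delta_t$ for all $e\in N$\;
$I_{\mathbf Z}\longleftarrow$ a maximizer of $w(I)$ over $I\in\I_X$, found by the greedy algorithm\;
$v_{\mathbf Z}\longleftarrow\sum_{t=1}^d\Delta_t\big(r(Z_t)+|N_t\setminus Z_t|\big)-w(I_{\mathbf Z})$\;
}
\Return{a set $I_{\mathbf Z}$ with the smallest value $v_{\mathbf Z}$.}
\caption{A duality-based algorithm for \MI.}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} solves \MI\ with at most $n\,c_d(Y)$ independence tests in $X$, and its remaining work is polynomial in $n$ and $c_d(Y)$. Moreover,
\begin{equation}\label{eq:count}
c_d(Y)\le\min\big\{z(Y)^d,\ (d\,z(Y))^{h(Y)}\big\}.
\end{equation}
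\end{theorem}

\begin{proof}
For all $S,Z\subseteq N$, we have
\begin{equation}\label{eq:rank}
r(S)\le r(Z)+|S\setminus Z|.
\end{equation}
Let $S^\circ$ be the union of the circuits contained in $S$, and let $Z(S):=\cl(S^\circ)$. This set is a cyclic flat, and $S\subseteq S'$ implies $Z(S)\subseteq Z(S')$. The elements of $S\setminus S^\circ$ are coloops of $Y|S$. Hence, they lie outside $Z(S)$, and (\ref{eq:rank}) is an equality for $Z=Z(S)$.

We apply these observations to the increasing sets $N_t\setminus I$. By (\ref{eq:levels}),
\[
g(N\setminus I)=\min_{\mathbf Z\in\mathcal C_d(Y)}\ \sum_{t=1}^d\Delta_t\big(r(Z_t)+|N_t\setminus(Z_t\cup I)|\big).
\]
Algorithm~\ref{alg} minimizes this sum jointly over $\mathbf Z$ and $I\in\I_X$, so its output is optimal. Each greedy call makes at most $n$ tests. The sequences can be listed by backtracking in the stated time, because every partial sequence extends to a full one and $z(Y)\le c_d(Y)$.

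The first bound in (\ref{eq:count}) is immediate. For the second, put $Z_0:=\cl(\emptyset)$. A sequence is determined by the pairs $(t,Z_t)$ with $Z_t\ne Z_{t-1}$. There are at most $h(Y)$ such pairs, and each takes one of at most $d(z(Y)-1)$ values. Therefore, $c_d(Y)\le(1+d(z(Y)-1))^{h(Y)}\le(d\,z(Y))^{h(Y)}$.
\end{proof}

\begin{corollary}\label{cor:laminar}
Suppose that a matroid $Y$ is described by $k_f$ constraints $|J\cap F_i|\le f_i$ with $f_i\in\mathbb Z_+$, where the groups $F_i$ may overlap. Then $c_d(Y)\le(d+1)^{k_f}$. In particular, \MI\ is polynomially solvable for a laminar follower with a fixed number of constraints and any leader with a polynomial-time independence test.
\end{corollary}

\begin{proof}
A circuit $C$ violates some constraint $i$. By minimality, $C\subseteq F_i$ and $|C|=f_i+1$. Then $r(F_i)\le f_i=r(C)$, and so $F_i\subseteq\cl(C)$. It follows that every cyclic flat is a union of groups, and the cyclic flats can be listed by inspecting $2^{k_f}$ sets. A sequence $\mathbf Z$ is determined by specifying, for each group, the first $t$ (if any) for which $Z_t$ contains it.
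\end{proof}

\subsection{Proof of the lower bound}\label{sec:lower}

In this section, we show that the enumeration in Algorithm~\ref{alg} cannot be avoided for any follower with unit weights. The argument also covers the following weight vectors. We call $\boldsymbol\beta$ \textit{spread} if its set of values is $\{1,\dots,d\}$ and, for every cyclic flat $Z$ and every $t$, the set $Z\cap E_t$ is cyclic and spans $Z$. Unit weights are spread in every matroid.

\begin{theorem}\label{thm:tight}
For every matroid $Y$ on $n\ge1$ elements,
\[
\frac{z(Y)}{n^2}-2\ \le\ Q_1(Y)\ \le\ n\,z(Y).
\]
More generally, $c_d(Y)/n^2-2\le Q(Y,\boldsymbol\beta)\le n\,c_d(Y)$ for every spread weight vector $\boldsymbol\beta$.
\end{theorem}

Let $\boldsymbol\beta$ be integral, and put $\sigma(S):=|S|-g(S)$. We call a set $S$ with $\emptyset\ne S\ne N$ \textit{critical} if
\begin{enumerate}
\item[(a)] $\sigma(A)<\sigma(S)$ for every $A\subsetneq S$, and
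\item[(b)] $g(S+e)>g(S)$ for every $e\in N\setminus S$.
\end{enumerate}
Its \textit{type} is $(s,\lambda):=(|S|,g(S))$. Condition (a) with $A=\emptyset$ gives $0\le\lambda<s<n$, so there are fewer than $n^2/2$ types. For unit weights, (a) says that $S$ is cyclic and (b) says that $S$ is a flat.

We use two standard facts.
\begin{itemize}
\item If $f$ is an integer-valued non-decreasing submodular function, then the sets $J$ such that $|A|\le f(A)$ for all nonempty $A\subseteq J$ are the independent sets of a matroid; see \cite{Edmonds70} and \cite[Section~11.1]{Oxley}.
\item If $S$ is both a circuit and a hyperplane of a matroid, then adding $S$ to the collection of bases yields a matroid \cite[Section~1.5]{Oxley}. This \textit{relaxation} changes the rank of $S$ and of no other set.
\end{itemize}

\begin{lemma}\label{lem:hide}
Let $\mathcal K\ne\emptyset$ be the collection of critical sets of type $(s,\lambda)$. There are matroids $X_{\mathcal S}$ on $N$, one for each $\mathcal S\subseteq\mathcal K$, with the following properties.
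\begin{enumerate}
\item[(i)] The rank functions of $X_{\mathcal S}$ and $X_\emptyset$ differ only on the sets $N\setminus S$ with $S\in\mathcal S$.
\item[(ii)] For the leader $X_\emptyset$, the optimal value of \MI\ is at least $\lambda+1$. For $X_{\mathcal S}$ with $\mathcal S\ne\emptyset$, it equals $\lambda$, and the optimal solutions are exactly the sets $N\setminus S$ with $S\in\mathcal S$.
\end{enumerate}
Consequently, $Q(Y,\boldsymbol\beta)\ge\frac23|\mathcal K|-1$.
\end{lemma}

\begin{proof}
Put $\tau:=s-\lambda-1\ge0$. Applying the first fact to $g+\tau$ and truncating, we obtain a matroid $M$ with
\[
\I_M=\{J\subseteq N:\ |J|\le s\ \text{ and }\ \sigma(A)\le\tau\ \text{ for all }A\subseteq J\}.
\]

We first show that each $S\in\mathcal K$ is a circuit-hyperplane of $M$. Since $\sigma(S)=\tau+1$, condition (a) implies that $S$ is a circuit. Let $a\in S$ and $e\notin S$. For $A\subseteq S-a$, submodularity and (b) give
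\[
g(A+e)-g(A)\ge g(S+e)-g(S)\ge1,
\]
and hence $\sigma(A+e)\le\sigma(A)\le\tau$. Thus, $S-a+e$ is independent. It follows that $M$ has rank $s$ and that $S$ is a hyperplane. In addition, every basis $B$ of $M$ satisfies
\begin{equation}\label{eq:bad}
g(B)=s-\sigma(B)\ge\lambda+1.
\end{equation}

The members of $\mathcal K$ have equal size, so relaxing one of them leaves the others circuit-hyperplanes. Let $M_{\mathcal S}$ be obtained by relaxing all members of $\mathcal S$, and let $X_{\mathcal S}:=M_{\mathcal S}^*$. Property (i) follows from the formula
\[
r_{X_{\mathcal S}}(I)=|I|-s+r_{M_{\mathcal S}}(N\setminus I).
\]
A set $I$ is independent in $X_{\mathcal S}$ if and only if $N\setminus I$ contains a basis of $M$ or a member of $\mathcal S$. In the first case, $g(N\setminus I)\ge\lambda+1$ by (\ref{eq:bad}). In the second, $g(N\setminus I)\ge\lambda$, and by (b) equality holds exactly when $N\setminus I\in\mathcal S$. This proves (ii).

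Finally, consider an algorithm that makes at most $q$ queries. Fix its random bits and run it on $X_\emptyset$. Suppose that $S\in\mathcal K$ and that $N\setminus S$ is neither queried nor returned. By (i), the run on $X_{\{S\}}$ is identical, and by (ii) it fails. Hence, the algorithm succeeds on at most $q+1$ of the matroids $X_{\{S\}}$. Averaging over the random bits gives $\frac23|\mathcal K|\le q+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The upper bounds follow from Theorem~\ref{thm:alg}. The lower bounds are trivial for $n=1$, so let $n\ge2$ and let $\boldsymbol\beta$ be spread. Then $\Delta_t=1$ for all $t$. For $\mathbf Z\in\mathcal C_d(Y)$, define
\[
S:=\bigcup_{t=1}^d(Z_t\cap E_t).
\]
Since $Z_t\cap E_t\subseteq S\cap N_t\subseteq Z_t$, we have $\cl(S\cap N_t)=\cl(S\cap E_t)=Z_t$. In particular, different sequences give different sets.

We verify (a) and (b). For $A\subsetneq S$, equation (\ref{eq:levels}) yields
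\[
\sigma(A)\le\sum_{t=1}^d\big(|A\cap E_t|-r(A\cap E_t)\big)<\sum_{t=1}^d\big(|S\cap E_t|-r(S\cap E_t)\big)=\sigma(S).
\]
The strict inequality holds because each $S\cap E_t$ is cyclic, and a proper subset of a cyclic set has smaller nullity. Next, if $e\in E_t\setminus S$, then $e\notin Z_t$. Adding $e$ therefore increases the rank of $S\cap N_t$, which gives (b).

Excluding $\emptyset$ and $N$, we obtain at least $c_d(Y)-2$ critical sets. We may assume that this number is positive. At least $2(c_d(Y)-2)/n^2$ of these sets have the same type, and Lemma~\ref{lem:hide} gives
\[
Q(Y,\boldsymbol\beta)\ge\frac{4(c_d(Y)-2)}{3n^2}-1\ge\frac{c_d(Y)}{n^2}-2.\qedhere
\]
\end{proof}

Together with (\ref{eq:count}), Theorem~\ref{thm:tight} proves the first row of Table~\ref{tab:results}: for any fixed bound on the number of distinct weights, a class of followers is tractable if and only if $z$ is polynomially bounded on it.

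\begin{example}
Let $Y=kU_{1,2}$ have unit weights. Then $g(S)$ counts the pairs that meet $S$, and a basis $B$ of $X^*$ satisfies $g(B)=|B|/2$ exactly when it is a union of pairs. Thus, \MI\ contains the parity basis problem for $X^*$. Theorem~\ref{thm:tight} gives
\begin{equation}\label{eq:parity}
Q_1(kU_{1,2})\ge\frac{2^k}{4k^2}-2,
\end{equation}
which recovers the exponential bound of \cite{JK,Lovasz}. \hfill$\square$
\end{example}

The hardness persists when the leader's independence test is given explicitly. The next statement combines Lemma~\ref{lem:hide} with the encoding idea of \cite{DKS} and with random hashing, as in \cite{VV}.

\begin{proposition}\label{prop:sat}
Let $Y$ have unit weights, and let $z(Y)\ge2^{v+1}n^2+2$ for an integer $v\ge1$. There is a type $(s,\lambda)$, depending only on $Y$, for which the following holds. Given this type and a Boolean formula $\Phi$ in $v$ variables, one can construct in randomized polynomial time an independence test for a matroid $X$ such that:
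\begin{enumerate}
\item[(i)] the test runs in time polynomial in $n$ and $|\Phi|$, using an independence test for $Y$;
\item[(ii)] the optimal value of \MI\ exceeds $\lambda$ if $\Phi$ is unsatisfiable, and it equals $\lambda$ with probability at least $3/4$ otherwise.
\end{enumerate}
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

For instance, fix $\varepsilon>0$, and take any followers $Y_n$, one for each large $n$, with polynomial-size circuits for independence and with $z(Y_n)\ge2^{n^\varepsilon}$. Let the leader's test be given as a Boolean circuit. Then unit-weight interdiction of these followers has no polynomial-time algorithm unless $NP\subseteq P/\mathrm{poly}$.

\section{Arbitrary weights: hard and polynomially solvable cases}\label{sec:weights}
\subsection{Hardness from long chains}

The height of $Y$ appears in the exponent of (\ref{eq:count}). We now show that large height is itself an obstacle, even when there are few cyclic flats. First, weights allow us to pass to minors.

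\begin{lemma}\label{lem:monotone}
If $Y'$ is a nonempty minor of $Y$, then $Q_w(Y')\le Q_w(Y)$.
\end{lemma}

\begin{proof}
Write $Y'=Y/C\setminus D$ with $C$ independent. Given an instance for $Y'$, add the elements of $C\cup D$ as loops of the leader's matroid. Give the elements of $D$ weight zero, and give those of $C$ a weight $W$ larger than all other weights. By the greedy algorithm, the value of every blocking decision increases by exactly $W|C|$. Each query to the new leader is answered by one query to the old one.
\end{proof}

A \textit{tower} in a matroid $M$ is a sequence $P_1,\dots,P_p$ of disjoint nonempty sets, called \textit{layers}, such that every transversal $\{a_1,\dots,a_p\}$ with $a_i\in P_i$ is independent and
\[
r_M(P_{\le i})=i\quad\text{for all }i,\qquad\text{where }P_{\le i}:=P_1\cup\dots\cup P_i.
\]
Thus, the first $i$ elements of any transversal span $P_{\le i}$. The following properties are immediate from the definition.
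\begin{enumerate}
\item[(T1)] Passing to an initial segment, or replacing layers by nonempty subsets, preserves a tower.
\item[(T2)] If $a\in P_j$, then the layers other than $P_j$ form a tower in $M/a$. We call this operation \textit{removing} the layer $P_j$.
\item[(T3)] The layers $P_{j+1},\dots,P_p$ form a tower in $M/P_{\le j}$.
\end{enumerate}

With suitable weights, any tower behaves like a partition matroid, regardless of the other dependencies between its layers.

\begin{lemma}\label{lem:simulate}
Suppose that the ground set of $Y$ is partitioned by a tower $P_1,\dots,P_k$ with $|P_i|\ge2$. Choose $u_i\in P_i$, and put $F_i:=P_i-u_i$ and $U:=\{u_1,\dots,u_k\}$. Give $u_i$ weight $k-i$, and give the elements of $F_i$ weight $k-i+1$. Then, for every $S\subseteq F_1\cup\dots\cup F_k$,
\[
g(S\cup U)=\binom k2+\big|\{i:\ S\cap F_i\ne\emptyset\}\big|.
\]
Hence, if the elements of $U$ are loops for the leader, then \MI\ is equivalent to unit-weight interdiction of the partition matroid with groups $F_i$ and unit capacities.
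\end{lemma}

\begin{proof}
The elements of $S\cup U$ with weight at least $k-i+1$ are $u_1,\dots,u_{i-1}$ and the elements of $S\cap P_{\le i}$. This set has rank $i$ if $S$ meets $F_i$, and rank $i-1$ otherwise. It remains to sum over $i$ and use (\ref{eq:levels}).
\end{proof}

\begin{corollary}\label{cor:nested}
Every nested matroid satisfies $Q_1(Y)\le n(n+1)$. In contrast, for each $k\ge1$ there is a nested matroid on $3k$ elements with $Q_w(Y)\ge2^k/(4k^2)-2$. Moreover, \MI\ is strongly $NP$-hard when $X$ is a partition matroid and $Y$ is nested, both being given by their capacity constraints.
\end{corollary}

\begin{proof}
A nested matroid has at most $n+1$ cyclic flats, so the first claim follows from Theorem~\ref{thm:alg}. For any disjoint nonempty sets $P_1,\dots,P_k$, the constraints
\begin{equation}\label{eq:nested}
|J\cap P_{\le i}|\le i,\qquad i=1,\dots,k,
\end{equation}
define a nested matroid in which these sets form a tower. Taking $|P_i|=3$, we obtain the second claim from Lemma~\ref{lem:simulate} and (\ref{eq:parity}).

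The reduction in \cite[Theorem~1]{KP} proves $NP$-hardness for two partition matroids with unit capacities and binary weights. Deleting the elements of weight zero leaves an equivalent instance with unit weights. Let $F_1,\dots,F_k$ be its nonempty follower's groups. Add a new element $u_i$ to each of them, and give the leader a new group $U$ of capacity zero. By Lemma~\ref{lem:simulate}, the follower (\ref{eq:nested}) yields an equivalent instance with weights at most $k$.
\end{proof}

Next, we extract towers from chains of cyclic flats.

\begin{lemma}\label{lem:tower}
Let $k,p\ge1$ and $m\ge3$. If $h(Y)\ge k(m-2)p$, then $Y$ has either a $kU_{1,2}$-minor or a minor containing a tower with $p$ layers of size $m$.
\end{lemma}

\begin{proof}
We begin with a gluing observation. Let $Z_0\subseteq\dots\subseteq Z_\ell$ be sets in a matroid $M$, and let $P_i$ be a cocircuit of $M_i:=(M|Z_i)/Z_{i-1}$ for each $i$. Then $P_1,\dots,P_\ell$ is a tower in a minor of $M$. Indeed, let $C_i$ be a basis of the hyperplane of $M_i$ complementary to $P_i$. For any $a_i\in P_i$, the set $C_i+a_i$ is a basis of $M_i$. Hence, $\bigcup_{j\le i}(C_j+a_j)$ is a basis of $(M|Z_i)/Z_0$ for every $i$. After contracting $Z_0\cup C_1\cup\dots\cup C_\ell$, every transversal is therefore independent, and its first $i$ elements span $P_{\le i}$.

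If $Z\subsetneq Z'$ are cyclic flats of $Y$, then $(Y|Z')/Z$ has no loops and no coloops. Thus, it has a cocircuit with at least two elements. By the observation and (T1), $Y$ has a minor $M$ whose ground set is partitioned by a tower of $k(m-2)p$ pairs.

Divide this tower into $p$ consecutive blocks of $k(m-2)$ pairs. With each block, associate the matroid obtained by contracting the earlier blocks and deleting the later ones. If each of these matroids has a cocircuit of size at least $m$, then the observation and (T1) give the required tower.

Otherwise, consider a block whose matroid has only cocircuits of size at most $m-1$. Its pairs $\{a_i,a_i'\}$ form a tower by (T1) and (T3), and the elements $a_i$ form a basis. The fundamental circuit of $a'_j$ contains $a_j$ and no $a_i$ with $i>j$. Let $D_i$ be the set of indices $j$ for which this circuit contains $a_i$. The fundamental cocircuit of $a_i$ is $\{a_i\}\cup\{a'_j:j\in D_i\}$. Hence, $|D_i|\le m-2$, and $i\in D_i$.

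Repeatedly select the smallest remaining index $i$ and discard all indices in $D_i$. This can be done $k$ times. For a selected $j$, the fundamental circuit of $a'_j$ contains no selected $a_i$ other than $a_j$. After we contract the unselected elements $a_i$, the $k$ selected pairs therefore form $kU_{1,2}$.
\end{proof}

\begin{theorem}\label{thm:height}
Let $Y$ be a matroid with $h(Y)\ge1$, and let $k:=\lfloor\sqrt{h(Y)}\rfloor$. Then
\[
\max\Big\{\frac{z(Y)}{n^2},\ \frac{2^k}{4k^2}\Big\}-2\ \le\ Q_w(Y)\ \le\ n\,\big(n\,z(Y)\big)^{h(Y)}.
\]
Consequently, on an arbitrary class of followers, $Q_w$ is quasi-polynomially bounded in $n$ if and only if $z$ is quasi-polynomially bounded and $h$ is polylogarithmically bounded.
\end{theorem}

\begin{proof}
The upper bound and the first lower bound follow from Theorems~\ref{thm:alg} and~\ref{thm:tight}. By Lemma~\ref{lem:tower} with $m=3$ and $p=k$, some minor of $Y$ is either $kU_{1,2}$ or consists of a tower of $k$ triples. In both cases, Lemmas~\ref{lem:monotone} and~\ref{lem:simulate} give $Q_w(Y)\ge Q_1(kU_{1,2})$. The result follows from (\ref{eq:parity}).
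\end{proof}

\subsection{Unavoidable minors}

Let $T_k$ be the nested matroid (\ref{eq:nested}) with $k$ layers of size two. Every nested matroid on at most $k$ elements is a minor of $T_k$. To see this, recall that a nested matroid is built by a sequence of two operations, adding a coloop and taking a free extension, and that subsequences give minors \cite[Lemma~2.2 and the proof of Theorem~5.4]{BdM}. The matroid $T_k$ is built by alternating the two operations $k$ times.

\begin{theorem}\label{thm:minor}
For every $k\ge2$ there is an integer $h_0(k)$ such that every matroid $Y$ with $h(Y)\ge h_0(k)$ has a minor isomorphic to $kU_{1,2}$ or to $T_k$.
\end{theorem}

\begin{proof}
Suppose that $Y$ has no $kU_{1,2}$-minor. All matroids below are minors of $Y$, and ranks and closures refer to the current minor. Define
\[
p_1:=1,\qquad p_{j+1}:=k^{p_j},\qquad p:=p_k,\qquad m:=4^kp.
\]
We first show how to obtain a tower in which each layer spans the preceding ones. We then choose two elements in general position from each layer.

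\smallskip
\textit{Step 1. Let $R\ge1$. A tower with $k^R$ layers, each of size greater than $R$, has a layer of rank greater than $R$.}

Suppose that all layers have rank at most $R$, and use induction on $R$. If $R=1$, then two elements from each layer form $kU_{1,2}$, a contradiction. For $R>1$, divide the tower into $k$ consecutive blocks of $k^{R-1}$ layers. By (T1), (T3) and the induction hypothesis, each block has a layer whose rank is still $R$ after all earlier blocks are contracted. The union of these $k$ layers has rank $kR$. Hence, the restriction to this union is the direct sum of the restrictions to the layers. Each layer is dependent and has no loops, so it has a $U_{1,2}$-minor. This again gives $kU_{1,2}$.

\smallskip
\textit{Step 2. Let $1\le j\le k$. From a tower with at least $p_j$ layers of size $m$, one can remove layers as in (T2) so as to obtain a tower $P_1,\dots,P_j$ with $r(P_i)=i$ for all $i$.}

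For $j=1$, remove all layers but one. Suppose that the claim holds for some $j<k$, and consider a tower with at least $p_{j+1}$ layers. By Step~1, some layer $P$, say the $\ell$-th, has rank $\rho>p_j$. Remove all later layers. This does not change the restriction to the first $\ell$ layers, because a transversal of the later layers is independent over them.

The set $P$ together with a transversal of the first $\ell-1$ layers has rank $\ell$. Extend a basis of $P$ to a basis of this set, using $\ell-\rho$ elements of the transversal. Remove the corresponding layers by contracting these elements. Exactly $\rho$ layers remain, and $P$ still has rank $\rho$. Thus, $P$ spans all of them.

Now apply the induction hypothesis to the $\rho-1\ge p_j$ layers that precede $P$. By (T2), $P$ remains the last layer of a tower, and it continues to span the other layers after each contraction. In the end it has rank $j+1$, as required.

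\smallskip
\textit{Step 3. The choice of the tower.}

By Ramsey's theorem, there is an integer $m_0\ge m$ with the following property. In any matroid, every set of $m_0$ elements has an $m$-element subset in which, for each $i\le p$, the $i$-element subsets are either all independent or all dependent. Put $h_0(k):=k(m_0-2)p$.

If $h(Y)\ge h_0(k)$, then Lemma~\ref{lem:tower} gives a tower with $p$ layers of size $m_0$. Each layer has rank at most $p$. We can therefore shrink each layer to $m$ elements on which the matroid is uniform. Then, for every layer $P$ and every set $A$,
\begin{equation}\label{eq:generic}
P\subseteq\cl(A)\qquad\text{or}\qquad|P\cap\cl(A)|<p.
\end{equation}
This property is preserved when elements outside $P$ are contracted. By Step~2, we obtain a tower $P_1,\dots,P_k$ whose layers have size $m$, satisfy (\ref{eq:generic}), and have ranks $r(P_i)=i$.

\smallskip
\textit{Step 4. The choice of the pairs.}

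We choose distinct elements $e_1,\dots,e_{2k}$ in this order, with $e_{2i-1},e_{2i}\in P_i$. We require that a new element lie in the closure of a set of previously chosen elements only if its entire layer does. There are at most $2^{2k-1}$ such sets, and by (\ref{eq:generic}) each of them forbids fewer than $p$ elements. At most one more element is forbidden because it has already been chosen. Since $m=4^kp$, a choice is always possible.

Consider the restriction to the chosen elements. Its independent sets satisfy (\ref{eq:nested}), because $r(P_{\le i})=i$. Conversely, let $C$ be one of its circuits, and let $e\in P_i$ be the element of $C$ that was chosen last. Then $C\subseteq P_{\le i}$ and $e\in\cl(C-e)$. By construction, $P_i\subseteq\cl(C-e)$, so $|C|-1\ge r(P_i)=i$. Hence, $C$ violates (\ref{eq:nested}). The restriction is therefore $T_k$.
\end{proof}

\subsection{Classification of minor-closed classes}

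\begin{theorem}\label{thm:class}
For a minor-closed class $\mathcal Y$ of matroids, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $Q_w$ is polynomially bounded on $\mathcal Y$.
\item[(ii)] $z$ is polynomially bounded on $\mathcal Y$, and some nested matroid does not belong to $\mathcal Y$.
\item[(iii)] $z$ is polynomially bounded on $\mathcal Y$, and $h$ is bounded on $\mathcal Y$ by a constant.
\end{enumerate}
If they hold, then Algorithm~\ref{alg} uses polynomially many operations and independence tests for all $Y\in\mathcal Y$, all leaders and all weights.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:tight} and Corollary~\ref{cor:nested} show that (i) implies (ii). Assume (ii). Since $kU_{1,2}$ has $2k$ elements and $2^k$ cyclic flats, it does not belong to $\mathcal Y$ for large $k$. Neither does $T_k$, since it contains the omitted nested matroid as a minor. By Theorem~\ref{thm:minor}, every $Y\in\mathcal Y$ has $h(Y)<h_0(k)$, which gives (iii). Finally, (iii) and Theorem~\ref{thm:alg} imply (i) and the last assertion.
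\end{proof}

In other words, suppose that a minor-closed class is tractable with unit weights. Then general weights make it intractable exactly when it contains all nested matroids, and in that case $2^{\Omega(n)}$ queries are necessary.

The criterion simplifies for classes that omit a uniform matroid. These include all minor-closed classes of graphic matroids, and of matroids representable over a fixed finite field. For such classes, the leader's problem is tractable only if the follower has polynomially many bases to choose from.

\begin{corollary}\label{cor:uniform}
Let $\mathcal Y$ be a minor-closed class that omits some uniform matroid. If $\mathcal Y$ omits some $kU_{1,2}$, then $Q_1$, $Q_w$ and the number of bases are all polynomially bounded on $\mathcal Y$. Otherwise, none of them is.
\end{corollary}

\begin{proof}
The second statement follows from (\ref{eq:parity}) and the fact that $kU_{1,2}$ has $2^k$ bases. For the first, choose $k$ so that $\mathcal Y$ omits both $kU_{1,2}$ and $U_{k,2k}$. By \cite[Theorem~3.6]{GN}, there is a constant $K$, depending only on $k$, such that each $Y\in\mathcal Y$ has a minor $Y/C\setminus D$ that consists of loops and coloops and satisfies $|C|+|D|\le K$.

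A basis of $Y$ contains at most $|C|$ of these loops and misses at most $|D|$ of these coloops. Hence, $Y$ has at most $2^K(n+1)^K$ bases. Every circuit is fundamental for some basis, so the number of circuits is polynomial as well. Since uniform matroids are nested, Theorem~\ref{thm:minor} bounds $h(Y)$ by a constant. Each cyclic flat is the closure of a union of at most $h(Y)$ circuits, as can be seen by adding one circuit at a time to $\cl(\emptyset)$. Thus, $z$ is polynomially bounded, and Theorem~\ref{thm:class} applies.
\end{proof}

We close with an example showing why Theorem~\ref{thm:height} is stated for quasi-polynomial bounds. Outside minor-closed classes, $n$ and the lattice of cyclic flats do not determine whether the weighted problem is tractable.

\begin{example}\label{ex:gap}
Let $d=2^k$ and $n=2dk$. Let $Y_1$ consist of $kU_{1,2}$ and $n-2k$ coloops. Let $Y_2$ be the partition matroid with $k$ groups of size $2d$ and unit capacities. In both matroids, the cyclic flats form a Boolean lattice with $z=2^k\le n$ and $h=k$.

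In $Y_1$, a pair with weights $\beta\ge\beta'$ contributes
\[
\min\{\beta y+\beta'y',\ \beta'+(\beta-\beta')y\}
\]
to $g$, where $y,y'\in\{0,1\}$ indicate its unblocked elements. Thus, $g$ is the minimum of $2^k$ non-decreasing affine functions. One greedy call for each of them gives $Q_w(Y_1)\le n2^k\le n^2$.

In $Y_2$, use each of the weights $1,\dots,d$ twice in every group. These weights are spread, and $c_d(Y_2)=(d+1)^k$. Theorem~\ref{thm:tight} gives $Q_w(Y_2)\ge2^{k^2}/n^2-2=n^{\Omega(\log n)}$. \hfill$\square$
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have asked which followers can be interdicted efficiently for every leader's matroid. With unit weights, the number of cyclic flats gives the query complexity of each follower up to a polynomial factor. With arbitrary weights, long chains of cyclic flats are a second obstacle. For minor-closed classes there are no others, and the second obstacle matters only when the class contains all nested matroids.

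Two questions remain open. First, for arbitrary weights and classes that are not minor-closed, we have characterized only quasi-polynomial query complexity. By Example~\ref{ex:gap}, a criterion for polynomial complexity must use more than the lattice of cyclic flats. Second, one may restrict the leader to matroids given by a matrix. The classification must then change, since matroid parity is polynomially solvable for such matroids \cite{Lovasz}, although nested followers remain hard by Corollary~\ref{cor:nested}.

\begin{thebibliography}{99}\small
\bibitem{BdM} Bonin, J.~E. and de Mier, A. (2008). The lattice of cyclic flats of a matroid. \textit{Annals of Combinatorics}, 12:155--170. arXiv:math/0505689.
\bibitem{CZ} Chestnut, S.~R. and Zenklusen, R. (2017). Interdicting structured combinatorial optimization problems with $\{0,1\}$-objectives. \textit{Mathematics of Operations Research}, 42(1):144--166.
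\bibitem{DKS} Doron-Arad, I., Kulik, A., and Shachnai, H. (2024). Lower bounds for matroid optimization problems with a linear constraint. In \textit{ICALP 2024}, LIPIcs 297, article 56. arXiv:2307.07773.
\bibitem{Edmonds70} Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \textit{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach.
\bibitem{Edmonds71} Edmonds, J. (1971). Matroids and the greedy algorithm. \textit{Mathematical Programming}, 1:127--136.
\bibitem{FS} Frederickson, G.~N. and Solis-Oba, R. (1999). Increasing the weight of minimum spanning trees. \textit{Journal of Algorithms}, 33(2):244--266.
\bibitem{GN} Geelen, J. and Nelson, P. (2017). The structure of matroids with a spanning clique or projective geometry. \textit{Journal of Combinatorial Theory, Series B}, 127:65--81. arXiv:1602.05132.
\bibitem{JK} Jensen, P.~M. and Korte, B. (1982). Complexity of matroid property algorithms. \textit{SIAM Journal on Computing}, 11(1):184--190.
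\bibitem{JV} Joret, G. and Vetta, A. (2015). Reducing the rank of a matroid. \textit{Discrete Mathematics and Theoretical Computer Science}, 17(2):143--156.
\bibitem{KP} Ketkov, S.~S. and Prokopyev, O.~A. On a class of interdiction problems with partition matroids: complexity and polynomial-time algorithms. \textit{INFORMS Journal on Computing}. doi:10.1287/ijoc.2024.0599.
\bibitem{Lovasz} Lov\'asz, L. (1981). The matroid matching problem. In \textit{Algebraic Methods in Graph Theory}, pages 495--517. North-Holland.
\bibitem{Oxley} Oxley, J. (2011). \textit{Matroid Theory}, 2nd edition. Oxford University Press.
\bibitem{VV} Valiant, L.~G. and Vazirani, V.~V. (1986). NP is as easy as detecting unique solutions. \textit{Theoretical Computer Science}, 47:85--93.
\bibitem{WW} Wang, C. and Wang, C. (2026). Randomized max-vertex-coverage interdiction under matroid constraints. arXiv:2605.10526.
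\bibitem{WF} Weninger, N. and Fukasawa, R. (2024). Interdiction of minimum spanning trees and other matroid bases. arXiv:2407.14906.
\end{thebibliography}

\section*{Appendix}

\textbf{Proof of Proposition~\ref{prop:sat}.}
For unit weights, the critical sets are the cyclic flats other than $\emptyset$ and $N$. Choose a type $(s,\lambda)$ whose collection $\mathcal K$ of critical sets is largest. Then
\[
|\mathcal K|\ge\frac{2(z(Y)-2)}{n^2}\ge2^{v+2}.
\]
Identify sets with their incidence vectors, and choose an affine map $H:\mathbb F_2^N\to\mathbb F_2^v$ uniformly at random. Let
\[
\mathcal S:=\{S\in\mathcal K:\ H(S)\text{ satisfies }\Phi\},
\]
and let $X:=X_{\mathcal S}$ be the matroid of Lemma~\ref{lem:hide}.

(i) For unit weights, $\sigma$ is the nullity function of $Y$, which is non-decreasing. Hence, the bases of the matroid $M$ in Lemma~\ref{lem:hide} are the $s$-element sets whose rank in $Y$ is at least $\lambda+1$. Since $s\ge\lambda+1$, a set $I$ is independent in $X$ if and only if
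\[
\big(|I|\le n-s\ \text{ and }\ r(N\setminus I)\ge\lambda+1\big)\qquad\text{or}\qquad N\setminus I\in\mathcal S.
\]
Both conditions can be checked with $O(n)$ rank computations in $Y$ and one evaluation of $H$ and of $\Phi$.

(ii) If $\Phi$ is unsatisfiable, then $\mathcal S=\emptyset$. Otherwise, fix a satisfying assignment, and count the sets in $\mathcal K$ that $H$ maps to it. This count has mean $\mu=|\mathcal K|/2^v\ge4$. The values of $H$ are pairwise independent, so its variance is at most $\mu$. By Chebyshev's inequality, the count is zero with probability at most $1/\mu\le1/4$. The claim now follows from Lemma~\ref{lem:hide}(ii). \hfill$\square$

\end{document}
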